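# When Trustworthy Algorithms Must Be Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns from its users gives them a reason to perform for it. Cen, Ilyas and Mądry make the absence of this incentive the first requirement of a *trustworthy* algorithm, and ask when it holds. We answer their question for convex populations of users whose payoffs are noisy enough that small changes in behavior have at most quadratic cost. Suppose that the population contains a user who is indifferent among the platform's items, and that deviating takes no extra effort. We show that trustworthy algorithms then produce exactly the outcomes of *menus*: the platform fixes a set of feeds, and each user receives her favorite. This holds for every learning rule, every horizon, and every finite set of tracked behaviors.

We then prove a sharp quantitative version. Suppose that users play within $\varepsilon$ of optimally, distort their data by at most $\eta$, and pay an effort cost $\lambda$, and that some user is within $r$ of indifference. Then no user prefers another's feed to her own by more than
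$$O\big(\varepsilon^{1/4}+\sqrt\eta+\sqrt\lambda+\sqrt r\,\log(2/r)\big).$$
The bound does not depend on the number of items or on the horizon. Infinite-horizon examples show that all four terms are optimal, including the logarithm.

## 1 Introduction

Platforms prefer watching their users to asking them. A stated preference costs nothing, whereas a click, a purchase or an accepted ride has consequences for the person who makes it. Actions therefore seem to be more credible than words, and a platform that observes them seems able to do more.

Users who know that they are being watched can act for the algorithm's sake. Cen, Ilyas and Mądry [CIM23] model this *strategization* as a repeated game. They show that it can make data collected under one algorithm misleading about another, and that the problem goes away when users are *naive*, meaning that they maximize their immediate payoff. They propose designing algorithms under which naive behavior is optimal, and suggest two ways to do so: let users choose among algorithms, and let them give explicit feedback.

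Their work leaves open which algorithms achieve this goal. One class certainly does. If the platform posts a menu of feeds and lets each user pick, then nobody has a reason to fake a click. One would expect many other solutions. A user who wants someone else's feed may have to behave like that person indefinitely, which is expensive. The platform should be able to use this expense to steer users toward the feeds that it prefers, while still collecting honest data.

**Contributions.** We show that this hope fails when users face close calls, tastes vary continuously, and the population includes users with weak preferences. The cost of imitation then gives a trustworthy platform no additional power. Any assignment of feeds that it can produce by watching its users, it can produce by asking them. We also determine, up to constants, how much power it regains as trust and indifference are relaxed.

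### 1.1 Summary of contributions

All of our results concern convex populations in which behavior varies in a Lipschitz way with the user, and changing one's behavior by $h$ costs $O(h^2)$ (Section 3). Examples include logit users and users whose moods are mixed in arbitrary proportions, provided that near-ties are common enough.

**Trustworthy algorithms produce the outcomes of menus.** Suppose that some user is indifferent and that there is no effort cost. Then an assignment of feeds can be produced by a trustworthy algorithm if and only if it gives each user her favorite feed from one fixed set (Theorem 1). Equivalently, no user *envies* another's feed.

**Main result: envy forces strategization, at a sharp rate.** Theorem 2 gives the bound stated in the abstract. With an indifferent user and no effort cost, it has two readings. If naive behavior leads to envy $\delta$, then some user gains $\Omega(\delta^4)$ per step by strategizing. If optimal behavior leads to envy $\delta$, then some user distorts her data by $\Omega(\delta^2)$. Theorem 3 matches every term of the bound, using four items and an infinite horizon.

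**Inferring the user's choice has a price.** Section 6 considers platforms that accept no explicit input, again with no effort cost.

- If behavior leaves the value of each item slightly ambiguous, a trustworthy platform cannot personalize at all.
- In a click model with no such ambiguity, serving the fans of each of $n$ items over $T\ge Cn$ steps leaves some user a total gain of order $\sqrt{nT}$ from strategizing. This order is optimal.
- In the same click model with at least three items, a feed shared by many users is trustworthy and respects unanimity only if it is a random dictatorship.

## 2 Related work

**User strategization.** Our game is that of [CIM23], with the private state that they suggest in their discussion of trust, and with no restriction on the learning rule. Strategization is documented in [CIA+24]. Haupt, Hadfield-Menell and Podimata [HHP23] and Shirali [Shi25] analyze equilibria of particular recommenders. Araldo et al. [AMSB26] bound the gain from imitating another random-utility profile, and find that the cost of imitation can deter manipulation. They consider finitely many profiles and monetary incentives. Haghtalab et al. [HLNW22] learn from non-myopic agents by exploiting discounting, which our users do not have. To our knowledge, no earlier work characterizes the outcomes of trustworthy algorithms.

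**Costly misreporting.** Trustworthiness is a dynamic form of falsification-proofness [LW89, KC16, PS24]. The observation that a lie with zero marginal cost must have zero marginal benefit goes back at least to Lacker and Weinberg [LW89]. With three or more items, that first-order condition allows rules that are far from menus (Section 4).

**Local and global incentives.** Incentive compatibility corresponds to convexity of the indirect utility [Roc87]. Without money, the indirect utility is also positively homogeneous (see, e.g., [LN24]). Carroll [Car12] shows that exact local incentive constraints imply global ones on convex domains. Our constraints have quadratic slack, and that implication fails for them (Theorem 3). We recover it by moving toward an indifferent user. For the exact theorem, this step is in the spirit of the elementary fact that a homogeneous semiconvex function is convex. The sharp rates need an argument across many scales.

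**Envy-freeness.** Envy-freeness has been proposed as a fairness criterion for classifiers [BDNP19] and for recommenders, where Do et al. [DCAU22] show how to audit it. Under our assumptions, it is also necessary for collecting undistorted data.

## 3 Model

### 3.1 Setup

Let $\mathcal Z$ be a finite set of items and $\mathcal B$ a finite set of behaviors. The platform commits to an algorithm, which the user knows. At each step $t\le T$:

1. The user sends a free message, from a set chosen by the platform.
2. The platform draws an item $Z_t$. Its distribution may depend in any way on the *public history* of messages, items and behaviors.
3. The user privately observes a state $X_t$, drawn from a fixed distribution independently of everything so far. She chooses a behavior $B_t$ and receives $U(Z_t,B_t,X_t)$. The platform receives $V(Z_t,B_t)$.

Payoffs are integrable and all rules are measurable. A user's strategy may be randomized and may depend on everything she has seen. An algorithm is *passive* if it takes no messages. The Bayesian platforms of [CIM23] are passive.

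We write $\operatorname{avg}_t$ for the average over $t\le T$. When $T=\infty$, it denotes the limit of the finite averages along a fixed nonprincipal ultrafilter. This is the usual long-run average whenever the latter exists.

Users are indexed by $\theta$ in a *population* $\Theta$. Each has her own payoff function $U_\theta$ and her own distribution of states. Her *value* for item $z$ is
$$v_\theta(z)=\mathbb E\max_b U_\theta(z,b,X),$$
which we assume lies in $[0,1]$. She is *$r$-indifferent* if $\max_z v_\theta(z)-\min_z v_\theta(z)\le r$, and *indifferent* if this holds with $r=0$.

### 3.2 Strategization and trust

A strategy is *naive* if it always chooses a behavior that maximizes the current payoff, breaking ties uniformly. Its messages are unrestricted. Let $q^{\rm BR}_\theta(\cdot|z)$ be the resulting distribution of behavior on item $z$.

**Definition 1 (Feed, distortion and payoff).** Fix an algorithm and a strategy of user $\theta$. Let $q_t$ be the conditional distribution of $B_t$ given the public history up to and including $Z_t$, and let $d_t=\mathrm{TV}(q_t,q^{\rm BR}_\theta(\cdot|Z_t))$.

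- The *feed* is the distribution $\pi(z)=\operatorname{avg}_t\mathbb P(Z_t=z)$.
- The *distortion* is $(\operatorname{avg}_t\mathbb E\, d_t^2)^{1/2}$.
- The *payoff* is $\operatorname{avg}_t\mathbb E[U_\theta(Z_t,B_t,X_t)-\lambda d_t]$, where $\lambda\ge0$ is the effort cost of [CIM23].

A strategy is *$\varepsilon$-optimal* if no strategy improves on its payoff by more than $\varepsilon$. Every strategy satisfies
$$\text{payoff}\le\langle\pi,v_\theta\rangle,\qquad\text{with equality for naive strategies.}\tag{1}$$

**Definition 2 (Trustworthy).** An algorithm is *$\varepsilon$-trustworthy* if every user has an $\varepsilon$-optimal naive strategy. It is *trustworthy* if this holds with $\varepsilon=0$.

This is the incentive requirement of [CIM23]. We return to their second requirement, a floor on the user's payoff, in Section 6. They evaluate a stationary strategy at the platform's worst limiting belief, whereas we take expectations. The two evaluations agree when the belief converges to a single model at which the algorithm is continuous. For passive algorithms and naive users, our necessary conditions use only stationary deviations.

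**Definition 3 (Menus and envy).** A *feed map* assigns a feed $\pi(\theta)$ to each user. It *comes from a menu* if there is a set $\mathcal K\subseteq\Delta(\mathcal Z)$ such that $\pi(\theta)\in\arg\max_{\pi'\in\mathcal K}\langle\pi',v_\theta\rangle$ for all $\theta$. Its *envy* is
$$\mathrm{envy}(\pi)=\sup_{\alpha,\beta\in\Theta}\langle\pi(\beta)-\pi(\alpha),v_\alpha\rangle .$$

### 3.3 Assumptions

For convex $\Theta$, let $\|\theta-\theta'\|=\inf\{h>0:\theta-\theta'\in h(\Theta-\Theta)\}$. In this seminorm, $\Theta$ has diameter at most one.

**Assumption 1 (Convex population).** $\Theta$ is a convex subset of a vector space, and $v_\theta$ is affine in $\theta$. For some $M\ge1$ and all $\theta,\theta',z$,
$$\mathrm{TV}\big(q^{\rm BR}_\theta(\cdot|z),q^{\rm BR}_{\theta'}(\cdot|z)\big)\le M\|\theta-\theta'\|.$$

Since values are affine and lie in $[0,1]$, we also have $\|v_\theta-v_{\theta'}\|_\infty\le\|\theta-\theta'\|$.

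**Assumption 2 (Close calls).** There is an $L\ge1$ such that, for all $\theta$, $z$ and $q\in\Delta(\mathcal B)$, user $\theta$ can respond to $z$ so that her behavior has distribution $q$ and her expected payoff, before effort cost, is at least
$$v_\theta(z)-L\cdot\mathrm{TV}\big(q,q^{\rm BR}_\theta(\cdot|z)\big)^2 .$$

Assumption 2 holds when an $h$ fraction of the user's decisions are within $O(h)$ of a tie. Both assumptions allow behavior to reveal the user's values completely.

### 3.4 Examples

**Example 1 (Uniform-noise clicks).** Let $\Theta$ be a convex subset of $[0,1]^{\mathcal Z}$, and let $w_z(\theta)=\sqrt{(1+\theta_z)/2}$. Skipping pays $0$. Clicking on $z$ pays $w_z(\theta)-X$, where $X$ is uniform on $[0,1]$. The naive click probability is $w_z(\theta)$, and $v_\theta(z)=(1+\theta_z)/4$. The best way to click with probability $b$ is to click when $X\le b$, which pays
$$v_\theta(z)-\tfrac12\big(b-w_z(\theta)\big)^2.\tag{2}$$
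Also, $\frac14|\theta_z-\theta'_z|\le|w_z(\theta)-w_z(\theta')|\le\frac1{2\sqrt2}|\theta_z-\theta'_z|$. The assumptions hold with $L=M=1$.

**Example 2 (Logit clicks).** Skipping pays $0$, and clicking pays $a_z+X$, with $X$ logistic and $|a_z|\le\frac12$. Index users by their values $v(z)=\ln(1+e^{a_z})$. The naive click probability is $q=1-e^{-v(z)}$. Clicking with probability $b$ loses $\mathrm{KL}(b\|q)\le(b-q)^2/(q(1-q))$. The assumptions hold with $M=1$ and $L=5$.

**Example 3 (Moods).** A user is a distribution over payoff tables in $[0,1]^{\mathcal Z\times\mathcal B}$, and $\Theta$ is closed under mixing. Then $M=1$. Suppose that for some $c>0$ and all users, all $z$, all $b\ne b'$ and all $s\in[0,1]$,
$$\mathbb P\big(\text{the naive choice is }b\text{ and }U(z,b)-U(z,b')\le s\big)\ge cs.$$
A user can move a total mass $h\le c$ between behaviors using only states with gap at most $h/c$. If $h>c$, any way of moving the mass loses at most $h\le h^2/c$. So $L=1/c$.

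## 4 Stylized example

This section is informal. It uses the users of Example 1 with $\lambda=0$, and supposes that the platform learns click rates exactly.

**Responding to intensity invites exaggeration.** Suppose that there are two genres, shown in proportion to their click rates. A user who prefers the first can skip the second slightly more often. Lowering her click rate by $h$ costs $O(h^2)$, and improves her feed by an amount of order $h$. So every user with a strict preference strategizes.

**Ignoring intensity is not enough.** Now take three or more genres. Let $v^\circ$ be the user's value vector minus its mean. For a small $a>0$, consider the feed
$$\pi=\text{uniform}-a\,v^\circ/\|v^\circ\|_2 .$$
This rule gives every user her *least* favorite feed among those served. Yet imitating a user at distance $h$ gains only $O(ah^2/\|v^\circ\|_2)$, and costs order $h^2$. If all users have strong preferences, nobody imitates anybody.

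**Users with weak preferences expose the rule.** Suppose that $\alpha$ envies $\beta$ by $\delta$. Shrink both users' preferences toward indifference by a factor $\tau$. A rule that ignores intensity leaves their feeds unchanged, so the envy becomes $\tau\delta$. The cost of imitation becomes $O(\tau^2)$. For small $\tau$, imitation pays.

## 5 Trust, menus and envy

We now state our main results. The algorithm is arbitrary, and its feed map need not be continuous.

### 5.1 Exact trust forces a menu

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\lambda=0$, and that some user is indifferent. For every horizon and every feed map $\pi$, the following are equivalent.*

1. *Under some trustworthy algorithm, $\pi$ is produced by optimal naive strategies.*
2. *Under some algorithm, $\pi$ is produced by optimal strategies with distortion zero.*
3. *$\mathrm{envy}(\pi)=0$.*
4. *$\pi$ comes from a menu.*

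*Proof.* Naive strategies have distortion zero, so 1 implies 2. Theorem 2 below shows that 2 implies 3. Taking $\mathcal K=\pi(\Theta)$ shows that 3 implies 4. Given 4, let the first message select an element of the closure of $\mathcal K$, and draw every item from that distribution. By (1), it is optimal to select $\pi(\theta)$ and behave naively. ∎

### 5.2 Approximate trust forces an approximate menu

Real platforms learn from finite samples, and real users tolerate small losses. The next theorem covers both, and it also covers users who do strategize. We read $\sqrt r\log_2(2/r)$ as $0$ when $r=0$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that some user is $r$-indifferent, where $r\in[0,1]$. Fix any algorithm and any horizon. If every user plays an $\varepsilon$-optimal strategy with distortion at most $\eta$, then the resulting feed map satisfies*
$$\mathrm{envy}(\pi)\le160\,LM^2\Big[(\varepsilon+\eta^2+\lambda^2)^{1/4}+\sqrt r\,\log_2(2/r)\Big].$$

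*Proof.* See Appendix A. We compare the slopes of the users' utility along the segment between two users. Doubling the length of a chord is cheap near indifference, and moving toward indifference is cheap for long chords. We alternate the two moves, so that the errors due to $\varepsilon$, $\eta$ and $\lambda$ form a geometric series. ∎

The theorem does not rest on the incentives of a single exceptional user. In particular, it has a version for finite sets of users.

**Corollary 1.** *In Theorem 2, suppose that the condition on strategies holds only for the users in a set $G$, and that every user is within distance $\xi\le1$ of a member of $G$. Then the envy among members of $G$ is at most*
$$320\,LM^2\Big[(\varepsilon+\eta^2+\lambda^2+5\xi)^{1/4}+\sqrt r\,\log_2(2/r)\Big].$$

*Proof.* See Appendix A.3. ∎

### 5.3 Every term of the bound is necessary

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $\varepsilon,\eta,\lambda,r\in[0,1]$, there exist*

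- *a population as in Example 1, with four items and an $r$-indifferent user,*
- *an algorithm with messages and $T=\infty$, and*
- *$\varepsilon$-optimal strategies with distortion at most $\eta$, which are naive if $\eta=0$,*

*whose feed map satisfies*
$$\mathrm{envy}(\pi)\ge c\Big[(\varepsilon+\eta^2+\lambda^2)^{1/4}+\sqrt r\,\log_2(2/r)\Big].$$

*Proof.* See Appendix B. For the first term, the feed oscillates with the direction of the user's preferences, and the oscillation fades near indifference. For the second, we superpose logarithmically many oscillations, each of which fades at a different scale. ∎

In particular, Theorem 1 fails if we drop either the indifferent user or the condition $\lambda=0$.

## 6 Consequences for trustworthy design

### 6.1 The platform chooses the menu, and the user chooses from it

Under naive behavior, the platform's payoff from a user is determined by her feed. In the setting of Theorem 1, optimizing over all trustworthy algorithms is therefore the same as optimizing over menus. The payoff floor $\kappa$ of [CIM23] becomes the condition that $\max_{\pi\in\mathcal K}\langle\pi,v_\theta\rangle\ge\kappa$ for all $\theta$.

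Three conclusions follow in that setting.

1. Offering users a choice, as [CIM23] recommend, achieves every trustworthy outcome.
2. Tracking more behaviors, such as dwell time, adds no trustworthy outcomes, because a menu can be run without observing behavior at all.
3. Hardin's account of trust as encapsulated interest [Har06] takes an exact form. The platform may pursue its own interest in choosing the menu, but within the menu it must serve the user's.

### 6.2 Inferring the user's choice has a price

A passive platform has to infer which feed the user wants. This requires behavior to pin down values, and trust does not survive small errors in that link. For instance, seeing an item may please or annoy a user whether or not she clicks on it.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and let $\zeta\in(0,1]$. Suppose that a passive algorithm is $\varepsilon$-trustworthy for all users with payoffs $U_\theta(z,b,x)+g(z)$, where $\theta\in\Theta$ and $\|g\|_\infty\le\zeta$. Then any two naive feeds are within total variation distance $12LM^2\sqrt{\varepsilon+\lambda^2}/\zeta$. If $\varepsilon=\lambda=0$, all users receive the same feed.*

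*Proof.* See Appendix C.1. No indifferent user is needed. ∎

Even when behavior does determine values, sampling error creates an incentive to exaggerate. In Example 1, call the user $\theta=e_i$ the *fan* of item $i$.

**Proposition 2.** *Consider Example 1 with $\Theta=[0,1]^n$, $\lambda=0$ and $2\le n\le T<\infty$. There are universal constants $c,C>0$ for which the following hold.*

*(a) A passive algorithm that gives each naive fan her item at least $3/4$ of the time is not $c\sqrt{n/T}$-trustworthy.*

*(b) If $T\ge Cn$, some such algorithm is $C\sqrt{n/T}$-trustworthy.*

*Proof.* See Appendix C.2. ∎

In both settings, a single message that selects from a menu gives exact trust.

### 6.3 Shared feeds

Suppose that $N$ users, with independent states, all see the same items. A passive platform learns from all of their clicks, and each user observes only the items and her own clicks. Call the platform *trustworthy* if, for every profile of users, naive behavior is optimal for each user when the others are naive. Call it *unanimous* if the naive feed is $\delta_z$ whenever $z$ is every user's unique favorite.

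**Corollary 2.** *Consider Example 1 with $\Theta=[0,1]^{\mathcal Z}$, $|\mathcal Z|\ge3$, $\lambda=0$ and $T=\infty$. Every trustworthy and unanimous platform is a random dictatorship. That is, there is a probability vector $(a_1,\dots,a_N)$ such that the naive feed is $\sum_ia_i\delta_{z_i}$ whenever each user $i$ has a unique favorite $z_i$.*

*Proof.* See Appendix C.3. Theorem 1 reduces the claim to Hylland's theorem, in which lying is free. ∎

### 6.4 Limitations

Our results concern trust by all users in a population, or by a dense set of them. In high dimension, users with weak preferences may be rare, and a platform might choose to give up their trust. The model also excludes payments and tastes that drift over time. We have not optimized any constants.

# Appendix

## A Omitted proofs: the upper bound

Put $\Lambda=4LM^2$ and $\gamma=\varepsilon+\eta^2+\lambda^2$. Theorem 2 follows at once from the next two lemmas.

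### A.1 Imitation

**Lemma 1.** *Suppose that user $\theta$ plays an $\varepsilon$-optimal strategy, and that user $\theta'$ plays a strategy with distortion at most $\eta$. Then their feeds satisfy*
$$\langle\pi(\theta')-\pi(\theta),v_\theta\rangle\le\Lambda\big(\|\theta-\theta'\|^2+\gamma\big).\tag{3}$$

*Proof.* The strategy of $\theta'$ determines the conditional distribution of each message and each behavior, given the public history. Let $\theta$ use the same conditional distributions, and let her realize each distribution of behavior as in Assumption 2. This is possible because $X_t$ is independent of the past. By induction on $t$, the public history has the same law as it does for $\theta'$. The imitator's feed is therefore $\pi(\theta')$.

Let $h=\|\theta-\theta'\|$. Let $d_t$ and $d_t'$ be the distances in Definition 1 for the imitator and for $\theta'$, at the same public history. By Assumption 1, $d_t\le Mh+d_t'$. The imitator's conditional loss at step $t$, relative to $v_\theta(Z_t)$, is at most
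$$Ld_t^2+\lambda d_t\le2Ld_t^2+\lambda^2\le4LM^2h^2+4L(d_t')^2+\lambda^2.$$
Her payoff is thus at least $\langle\pi(\theta'),v_\theta\rangle-\Lambda h^2-4L\eta^2-\lambda^2$. By (1) and $\varepsilon$-optimality, it is at most $\langle\pi(\theta),v_\theta\rangle+\varepsilon$. ∎

### A.2 From imitation to envy

**Lemma 2.** *Let $\Theta$ be convex, let $v:\Theta\to[0,1]^{\mathcal Z}$ be affine, and let some user be $r$-indifferent, with $r\le1$. Suppose that a feed map satisfies (3) for all $\theta,\theta'$, with any constants $\Lambda\ge1$ and $\gamma\ge0$. Then*
$$\mathrm{envy}(\pi)\le40\Lambda\big[\gamma^{1/4}+\sqrt r\log_2(2/r)\big].$$

*Proof.* Envy is at most one, so we may assume $\gamma\le1$. We may also assume $r>0$, since the case $r=0$ follows by a limit.

Translate $\Theta$ so that the $r$-indifferent user is $0$. Subtract the constant $\min_zv_0(z)$ from all values, and then divide them by $\Lambda$. Let $\rho$ be the smallest power of two that is at least $\sqrt r$. Let $\sigma=2^{-K}$ be the smallest power of two that is at least $\max\{\gamma^{1/4},\rho\}$. Then $\rho\le\sigma\le1$, every entry of $v_0$ lies in $[0,\rho^2]$, and the right side of (3) becomes at most $\|\theta-\theta'\|^2+\sigma^4$.

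For $\tau\in(0,1]$, define the utility at scale $\tau$ by
$$F_\tau(\theta)=\frac1\tau\langle\pi(\tau\theta),v_{\tau\theta}\rangle .$$
Applying (3) to the users $\tau\theta$ and $\tau'\theta'$ gives
$$F_\tau(\theta)\ge\frac1\tau\langle\pi(\tau'\theta'),v_{\tau\theta}\rangle-\frac{\|\tau\theta-\tau'\theta'\|^2+\sigma^4}{\tau}.\tag{4}$$

**Step 1: changing the scale.** Since $v$ is affine,
$$\frac{v_{\tau\theta}}\tau-\frac{v_{\tau'\theta}}{\tau'}=\Big(\frac1\tau-\frac1{\tau'}\Big)v_0 .$$
Take $\tau=j\sigma^2$ and $\tau'=(j+1)\sigma^2\le1$, for an integer $j\ge1$. Then $\|\tau\theta-\tau'\theta\|\le\sigma^2$. Using (4) with $\theta'=\theta$, in both directions, we get
$$|F_\tau(\theta)-F_{\tau'}(\theta)|\le\rho^2\Big(\frac1\tau-\frac1{\tau'}\Big)+\frac{2\sigma^2}{j}.$$
The first term telescopes, and $\sum_{j=i}^{2i-1}1/j\le1$ for every $i\ge1$. So for every power of two $\tau\ge\sigma^2$ and every integer $m\ge0$ with $2^m\tau\le1$,
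$$|F_\tau(\theta)-F_{2^m\tau}(\theta)|\le\frac{\rho^2}{\tau}+2m\sigma^2.\tag{5}$$

**Step 2: doubling a chord.** Fix users $\alpha$ and $\beta$. For $s\in[0,1]$ let $\theta_s=\beta+s(\alpha-\beta)$, and for $s>0$ let
$$D(\tau,s)=\frac{F_\tau(\theta_s)-F_\tau(\theta_0)}{s}.$$
Let $s\le\frac12$. Apply (4) with $\tau'=\tau$ and $\theta'=\theta_s$, once for $\theta=\theta_0$ and once for $\theta=\theta_{2s}$. Since $v_{\tau\theta_0}+v_{\tau\theta_{2s}}=2v_{\tau\theta_s}$, the sum of the two inequalities is
$$F_\tau(\theta_0)+F_\tau(\theta_{2s})\ge2F_\tau(\theta_s)-2\tau s^2-2\sigma^4/\tau .$$
Rearranging,
$$D(\tau,s)\le D(\tau,2s)+\tau s+\frac{\sigma^4}{\tau s}.\tag{6}$$

**Step 3: alternating the two moves.** For $k=0,\dots,K$, set
$$s_k=2^k\sigma,\qquad\tau_k=\max\{4^{-k},\rho/s_k\}.$$
Then $\tau_0=1$ and $s_K=1$. Each $\tau_k$ is a power of two in $[\sigma^2,1]$, and $\tau_k/\tau_{k+1}\in\{2,4\}$. Moreover,
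$$\rho\le\tau_ks_k\le2^{-k}\sigma+\rho,\qquad\frac{\sigma^4}{\tau_ks_k}\le\frac{\sigma^2}{s_k}=2^{-k}\sigma .$$
For $k<K$, inequality (6) gives
$$D(\tau_k,s_k)\le D(\tau_k,s_{k+1})+2\cdot2^{-k}\sigma+\rho .$$
Inequality (5) with $m\le2$, applied at both ends of the chord, gives
$$D(\tau_k,s_{k+1})-D(\tau_{k+1},s_{k+1})\le\frac2{s_{k+1}}\Big(\frac{\rho^2}{\tau_{k+1}}+4\sigma^2\Big)\le2\rho+4\cdot2^{-k}\sigma .$$
Summing over $k<K$,
$$D(1,\sigma)\le D(\tau_K,1)+12\sigma+3K\rho.\tag{7}$$

**Step 4: the two ends.** We have $\tau_K\ge\rho$ and $K\sigma\le\frac12$. So (5), with $m\le2K$, gives
$$D(\tau_K,1)\le D(1,1)+2(\rho+4K\sigma^2)\le D(1,1)+2\rho+4\sigma.\tag{8}$$
Inequality (4), with $\tau=\tau'=1$, $\theta=\theta_\sigma$ and $\theta'=\beta$, gives
$$\langle\pi(\beta),v_\alpha-v_\beta\rangle\le D(1,\sigma)+2\sigma.\tag{9}$$
By definition, $D(1,1)=\langle\pi(\alpha),v_\alpha\rangle-\langle\pi(\beta),v_\beta\rangle$. Combining (7), (8) and (9),
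$$\langle\pi(\beta)-\pi(\alpha),v_\alpha\rangle\le18\sigma+(3K+2)\rho .$$
Finally, $\rho\le2\sqrt r$, $\sigma\le2\gamma^{1/4}+2\sqrt r$ and $K\le\frac12\log_2(1/r)$. The right side is therefore at most $36\gamma^{1/4}+\sqrt r\,(40+3\log_2(1/r))$. Multiplying by $\Lambda$ undoes the normalization. ∎

### A.3 Proof of Corollary 1

For each $\theta$, choose $\hat\theta\in G$ within distance $\xi$, with $\hat\theta=\theta$ on $G$. Let $\tilde\pi(\theta)=\pi(\hat\theta)$ and $h=\|\theta-\theta'\|$. By Lemma 1 and the bound $\|v_\theta-v_{\hat\theta}\|_\infty\le\xi$,
$$\langle\tilde\pi(\theta')-\tilde\pi(\theta),v_\theta\rangle\le\Lambda\big((h+2\xi)^2+\gamma\big)+2\xi\le2\Lambda(h^2+\gamma+5\xi).$$
Now apply Lemma 2 to $\tilde\pi$. ∎

## B Omitted proofs: the lower bound

### B.1 A family of platforms

Let $\Theta=\{x\in\mathbb R^2:0\le x_2\le x_1\le1\}$, and fix $\rho\ge0$ with $\rho^2\le r$. Identify $x$ with the user $(x_1,x_2,\rho^2,0)$ of Example 1. The user $x=0$ is $r$-indifferent, and item 4 has the lowest value for every user.

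Given a continuous map $A:\Theta\to[-1,1]^3$, define the feed
$$P(y)=\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14\big)+\tfrac1{80}\big(A_1(y),\,A_2(y),\,A_3(y),\,-A_1(y)-A_2(y)-A_3(y)\big).$$
Its entries are at least $1/5$. Also define
$$\varphi_{x,z}(b)=v_x(z)-\tfrac12(b-w_z(x))^2-\lambda|b-w_z(x)|,\qquad J(x,y)=\sum_zP_z(y)\,\varphi_{x,z}(w_z(y)).$$
To *pose as $y$* is to announce $y$ and then click exactly when $X_t\le w_{Z_t}(y)$. Posing as oneself is naive. The next lemma enforces the announcement with a statistical test, in the style of Radner [Rad81].

**Lemma 3.** *There is an algorithm with $T=\infty$ that has two properties.*

*(a) If user $x$ poses as $y$, her feed is $P(y)$, her payoff is $J(x,y)$, and her distortion is at most $\|x-y\|_1$.*

*(b) No strategy gives user $x$ more than $\max_yJ(x,y)$.*

*Proof.* The first message is some $y\in\Theta$, and later messages are ignored. We define *regular* steps recursively. Let $S_t(z)$ be the sum of $B_s-w_z(y)$ over the regular steps $s\le t$ with $Z_s=z$. Step $t$ is regular if $|S_{t-1}(z)|\le t^{2/3}$ for all $z$. On a regular step, the platform draws $Z_t\sim P(y)$. Otherwise it shows item 4. By induction, $|S_t(z)|\le t^{2/3}+1$ under every strategy.

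(a) Each $S_t(z)$ is a martingale with increments bounded by one. By Azuma's inequality, step $t$ is irregular with probability at most $8\exp(-t^{1/3}/2)$, which tends to zero. The claims follow from (2) and the Lipschitz bound on $w$.

(b) Fix any strategy, and let $b_t$ be the click probability given the public history and $Z_t$. The function $\varphi_{x,z}$ is concave. It has a supergradient $\kappa_z$ at $w_z(y)$ with $|\kappa_z|\le1+\lambda$. By (2), the conditional payoff on a regular step with $Z_t=z$ is at most
$$\varphi_{x,z}(b_t)\le\varphi_{x,z}(w_z(y))+\kappa_z\,(b_t-w_z(y)).$$
The first term has mean $J(x,y)$ over the draw of $Z_t$. Each $\kappa_z$ is determined by the first message. So the second terms, summed over the regular steps up to time $N$, have expectation $\mathbb E\sum_z\kappa_zS_N(z)=O(N^{2/3})$. An irregular step pays at most $v_x(4)\le J(x,x)$ in expectation. Averaging over time proves (b). The maximum exists because $J$ is continuous and $\Theta$ is compact. ∎

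Write $h=\|x-y\|_1$ and $\Gamma(x,y)=\langle A(y)-A(x),(x_1,x_2,\rho^2)\rangle$. Then
$$\langle P(y)-P(x),v_x\rangle=\Gamma(x,y)/320.\tag{10}$$
We have $P_z\ge1/5$ and $|w_z(x)-w_z(y)|\ge|x_z-y_z|/4$ for $z=1,2$. Posing as $y$ therefore costs at least $h^2/320+\lambda h/20$, and
$$320\,\big(J(x,y)-J(x,x)\big)\le\Gamma(x,y)-h^2-16\lambda h.\tag{11}$$

We now give one choice of $A$ for each of the two terms in Theorem 3. Using the choice for the larger term proves the theorem. If both terms vanish, take $A=0$. In both constructions, the user $\alpha=(1,1)$ envies the user $\beta=(1,0)$.

### B.2 The term in $\varepsilon$, $\eta$ and $\lambda$

Let $\rho=0$ and $\sigma=\frac1{10}\max\{\varepsilon^{1/4},\sqrt\eta,\sqrt\lambda\}>0$. Let $g(u)=\sigma^2\sin(u/\sigma)$, so that $|g|\le\sigma^2$, $|g'|\le\sigma$ and $|g''|\le1$. For $x=(\tau,\tau u)$ with $\tau,u\in[0,1]$, set
$$A(x)=\tau\,\big(g(u)-ug'(u),\ g'(u),\ 0\big).$$
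For $y=(\tau',\tau'u')$, direct substitution gives
$$\Gamma(x,y)=\tau(\tau'-\tau)\,g(u)-\tau\tau'\big[g(u)-g(u')-g'(u')(u-u')\big].$$
Since $\tau(u-u')=(x_2-y_2)-u'(x_1-y_1)$, we have $\tau|u-u'|\le h$. By symmetry, $\tau'|u-u'|\le h$. Hence $\Gamma(x,y)\le\sigma^2h+h^2/2$, and (11) becomes
$$320\,\big(J(x,y)-J(x,x)\big)\le\sigma^2h-h^2/2-16\lambda h.\tag{12}$$

*Case 1: $10\sigma$ equals $\varepsilon^{1/4}$ or $\sqrt\lambda$.* The right side of (12) is at most $\sigma^4/2\le\varepsilon$ in the first case, and at most $0$ in the second. So posing as oneself is $\varepsilon$-optimal. Since $\Gamma(\alpha,\beta)=g'(0)-g(1)\ge\sigma/2$, the envy is at least $\sigma/640$ by (10).

*Case 2: $10\sigma=\sqrt\eta$.* Let each user $x$ pose as a maximizer $y(x)$ of $J(x,\cdot)$. This is optimal by Lemma 3. By (12), $\|x-y(x)\|_1\le2\sigma^2\le\eta$, which bounds the distortion. It also gives $\Gamma(\alpha,y(\alpha))\le4\sigma^4$.

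Write $y(\beta)=(\tau',\tau'u')$. Then $\tau'\ge1-2\sigma^2$ and $u'\le2\sigma^2$, so
$$\Gamma(\alpha,y(\beta))=\tau'\big(g(u')+g'(u')(1-u')\big)-g(1)\ge(1-2\sigma^2)^2\,\sigma\cos(2\sigma)-2\sigma^2.$$
As $\sigma\le1/10$, we obtain $\Gamma(\alpha,y(\beta))-\Gamma(\alpha,y(\alpha))\ge\sigma/2$. By (10), the envy is again at least $\sigma/640$.

### B.3 The term in $r$

Let $r>0$. Let $\rho=2^{-K}$, where $K$ is the smallest integer with $K\ge2$ and $\rho^2\le r$. Then $\rho\ge\sqrt r/4$ and $\log_2(2/r)\le3K$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $k=1,\dots,K$, let $s_k=2^{-k}$ and $\tau_k=\rho/s_k\le1$. Define
$$H_k(x)=\rho s_kx_1\sin\frac{x_2}{s_kx_1},\qquad\Phi(x)=\sum_{k=1}^K\psi(x_1/\tau_k)\,H_k(x).$$
The function $\Phi$ vanishes near $0$, and so is smooth on $\Theta$. On $\Theta\setminus\{0\}$,
$$|H_k|\le\rho s_kx_1,\qquad\|\nabla H_k\|_2\le3\rho,\qquad\|\nabla^2H_k\|_{\rm op}\le2\tau_k/x_1 .$$
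All implied constants below are universal.

*The Hessian of $\Phi$ is bounded.* At a point $x$, only the indices with $\tau_k<2x_1$ contribute. For these, $\sum_k2\tau_k/x_1\le8$. At most one index has $x_1/\tau_k\in(\frac12,1)$, and only that index contributes derivatives of $\psi$. Those terms have size $O(\rho/\tau_k+\rho s_kx_1/\tau_k^2)=O(1)$. Thus $\nabla^2\Phi=O(1)$. Since $\nabla\Phi(0)=0$, also $\nabla\Phi=O(1)$.

*The function $\Phi$ is nearly homogeneous.* Each $H_k$ is homogeneous of degree one, so
$$\Phi(x)-\langle x,\nabla\Phi(x)\rangle=-\sum_k\frac{x_1}{\tau_k}\,\psi'(x_1/\tau_k)\,H_k(x).$$
At most one term is nonzero, and it has size $O(\rho s_k\tau_k)=O(\rho^2)$.

For a large enough universal constant $C_0$, the map
$$A(x)=\frac1{C_0}\Big(\nabla\Phi(x),\ \frac{\Phi(x)-\langle x,\nabla\Phi(x)\rangle}{\rho^2}\Big)$$
therefore takes values in $[-1,1]^3$ and satisfies
$$\Gamma(x,y)=\frac{\Phi(y)+\langle\nabla\Phi(y),x-y\rangle-\Phi(x)}{C_0}\le h^2 .$$
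By (11) and Lemma 3, posing as oneself is optimal. On the line $x_1=1$ every cutoff equals one, so
$$\Gamma(\alpha,\beta)=\frac{\rho}{C_0}\sum_{k=1}^K\big(1-s_k\sin(1/s_k)\big)\ge\frac{\rho\,(K-1)}{C_0}.$$
By (10), the envy is $\Omega(\sqrt r\log_2(2/r))$. This completes the proof of Theorem 3. ∎

## C Omitted proofs: trustworthy design

### C.1 Proof of Proposition 1

Adding $g$ does not change naive behavior. Since the algorithm is passive, the naive feed $\pi(\theta)$ does not depend on $g$. The proof of Lemma 1 applies to each fixed $g$, with $\gamma=\varepsilon+\lambda^2$.

Divide the segment between two users into $N\ge1/\zeta$ equal parts. Let $\theta,\theta'$ be adjacent division points, and put $\Delta=\pi(\theta')-\pi(\theta)$. Apply (3) to $\theta$ with $g=\zeta\operatorname{sign}\Delta$, and to $\theta'$ with $g=-\zeta\operatorname{sign}\Delta$. Adding the two inequalities,
$$2\zeta\|\Delta\|_1+\langle\Delta,v_\theta-v_{\theta'}\rangle\le2\Lambda(N^{-2}+\gamma).$$
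Since $\|v_\theta-v_{\theta'}\|_\infty\le1/N\le\zeta$, we get $\|\Delta\|_1\le2\Lambda(N^{-2}+\gamma)/\zeta$. The two users' feeds are thus within total variation distance $\Lambda(1/N+N\gamma)/\zeta$.

If $\gamma=0$, let $N\to\infty$. If $0<\sqrt\gamma\le\zeta$, take $N=\lceil1/\sqrt\gamma\,\rceil$ to obtain $3\Lambda\sqrt\gamma/\zeta$. If $\sqrt\gamma>\zeta$, the claimed bound exceeds one. ∎

### C.2 Proof of Proposition 2

(a) Choose an item $i$ whose share in the naive feed of user $0$ is at most $1/n$. Let $f(s)$ be its share in the naive feed of user $se_i$, and let $s_0=\frac18\sqrt{n/T}$.

We use the standard change-of-measure argument for bandits [ACFS02]. Users $0$ and $s_0e_i$ differ only on item $i$. Their click probabilities there lie in $[1/\sqrt2,3/4]$ and differ by at most $s_0/(2\sqrt2)$. The KL divergence per observation is therefore at most $(s_0^2/8)/(3/16)\le s_0^2$. By the chain rule, the divergence of the full history is at most $Tf(0)s_0^2$. Pinsker's inequality gives
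$$f(s_0)\le\frac1n+s_0\sqrt{\frac T{2n}}\le\frac58 .$$
Hence $f(1)-f(s_0)\ge1/8$.

Suppose that the algorithm is $\varepsilon$-trustworthy, with $\varepsilon>0$. By (2), user $se_i$ can imitate user $s'e_i$ at a cost of at most $(s'-s)^2/8$. Thus
$$\frac s4\big(f(s')-f(s)\big)\le\varepsilon+\frac{(s'-s)^2}8 .$$
For $0\le s'-s\le\sqrt\varepsilon$, this gives $f(s')-f(s)\le5\varepsilon/s$. Move from $s_0$ to $1$ in steps of $\sqrt\varepsilon$, with a shorter last step if necessary. Using $\ln u\le\sqrt u$,
$$\frac18\le\frac{5\varepsilon}{s_0}+5\sqrt\varepsilon\,\ln\frac1{s_0}\le5\Big(\frac\varepsilon{s_0}+\sqrt{\frac\varepsilon{s_0}}\Big).$$
This fails for $\varepsilon=s_0/6400$, which proves (a).

(b) The MOSS algorithm has expected regret $O(\sqrt{nT})$ on every $n$-armed stochastic bandit with rewards in $[0,1]$ [AB09]. Run it with clicks as rewards, and let $\pi$ be a user's naive feed. By (1) and the identity $v_\theta(z)=w_z^2/2$, her gain from strategizing is at most
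$$\max_zv_\theta(z)-\langle\pi,v_\theta\rangle\le\max_zw_z-\langle\pi,w\rangle=O(\sqrt{n/T}).$$
A fan's click probability on her item exceeds all the others by $1-1/\sqrt2$. So she receives other items an $O(\sqrt{n/T})$ fraction of the time. This is at most $1/4$ when $T\ge Cn$ and $C$ is large. ∎

### C.3 Proof of Corollary 2

We use Hylland's theorem [Hyl80] in the following form; see [DPS07] for a published proof.

> Let $|\mathcal Z|\ge3$, and let a rule map each profile of $N$ utility vectors in $\mathbb R^{\mathcal Z}$ to a lottery on $\mathcal Z$. Suppose that no agent can raise her expected utility by misreporting, and that the rule selects $z$ with probability one whenever $z$ is everyone's unique favorite. Then the rule is a random dictatorship on the profiles in which each agent has a unique favorite.

Let $\pi(\theta_1,\dots,\theta_N)$ be the feed when all users are naive. Fix all users except $i$, and let them behave naively. From the viewpoint of user $i$, the platform and the other users together form a passive algorithm, and this algorithm is trustworthy. The cube contains an indifferent user, and $v_{\theta_i}$ is a positive affine image of $\theta_i$. So Theorem 1 gives
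$$\langle\pi(\theta_i',\theta_{-i}),\theta_i\rangle\le\langle\pi(\theta_i,\theta_{-i}),\theta_i\rangle\qquad\text{for all }\theta_i,\theta_i'\in[0,1]^{\mathcal Z}.$$
Extend $\pi$ to all utility vectors by replacing each vector outside the cube with a fixed positive affine image of it inside the cube. The extended rule is strategy-proof and unanimous, so Hylland's theorem applies. ∎
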